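# CONTEXT WEIGHTING IS UNIVERSAL AMONG SUM–PRODUCT PREDICTORS, WITH SHARP EXPONENTS FOR PIECEWISE LINEAR CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far the recursion behind Context Tree Weighting can be taken in online binary classification. We consider all predictors computed by circuits of mixtures and of products over disjoint sets of rounds. Regret is measured in logarithmic loss, against classifiers with a fixed level of label noise. We prove that for every such circuit of size $S$ there is a plain context weighting recursion, on a graph of $S^{O(1)}$ regions, that is essentially as good. Against every classifier, its worst-case regret is at most a constant times the circuit's expected regret, plus $O(\log S)$.

This yields unconditional bounds for all such circuits. Fix the dimension $d$, and let the stream length $T$ exceed a fixed power of $k$. Against $k$-leaf trees with arbitrary hyperplane splits, the best regret at size $T^L$ is $L(k/L)^{\lceil d/2\rceil}\log T$, up to a factor $O((k/L)^\varepsilon)$, for $L$ between a constant and a constant fraction of $k$. Against ReLU networks with a fixed number $D$ of hidden layers of width $k$, the best regret at polynomial size is $k^{dD}\log T$, up to a factor $O(k^\varepsilon)$. The lower bounds concern these circuits, not arbitrary algorithms.

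*Index Terms*— Online; Competitive; Classification; Piecewise linear; Context tree; Sum–product circuit

## 1. INTRODUCTION

Much of online learning relies on mixtures over huge model classes that can still be evaluated quickly. Ozkan, Donmez, Pelvan, Akman and Kozat [1] use one such mixture, Context Tree Weighting (CTW) [2], to combine nearest-mean classifiers on the cells of a dyadic tree. They obtain constant regret against the sequential classifier on any pruning. Their cuts, and the order in which coordinates are cut, are fixed in advance. The larger goal is to compete with the best piecewise linear classifier, wherever its cuts lie. The natural route is a more elaborate recursion, with hidden states, shared subcomputations and many overlapping partitions. We determine what this route can achieve.

We call any recursion made of mixtures and of products over disjoint sets of rounds a *weighting circuit*. Throughout, regret is in logarithmic loss at a fixed noise level. Our main result, Theorem 1, says that such a circuit competes well with a classifier only if the classifier splits hierarchically into a few pieces, each close to an entry of a fixed list of polynomial length. The basic CTW recursion, run on a graph instead of a tree, then competes equally well up to a constant factor and an additive logarithmic term. The theorem assumes nothing about the inputs or the class of classifiers.

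Bounding regret thus reduces to counting pieces. In fixed dimension and on long enough streams, we find the exact exponent of the size–regret tradeoff for oblique trees. We also show that polynomial-size circuits pay for the linear regions of a fixed-depth ReLU network, not for its parameters (Theorem 2). In high dimension, small circuits have linear regret against a single linear classifier, and against context trees with a free splitting order (Theorem 3). No complexity hypothesis is used.

Weighting circuits are the complete and decomposable sum–product networks of [7]. With finite-state base predictors they include CTW, tree-pruning algorithms [4], partition tree weighting [5] and hidden Markov mixtures of experts [6]. The recursion that we prove universal is essentially the generalized context weighting of Willems, Shtarkov and Tjalkens [3]. Size lower bounds for such circuits are known [8, 9], and are proved by splitting the variables into two balanced parts. One split cannot certify regret above twice the logarithm of the class size, since a product of two unrestricted mixtures attains that value. Our bounds exceed it polynomially, and they require an unbounded number of splits adapted to the classifier.

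Several ingredients are borrowed. Pairs of gates are used as in depth reduction [10]. Theorem 1 is analogous to the comparison of finite-state coders with dictionaries in [11]. Covering by stored sets is the standard argument for range searching lower bounds [12]. Our hard instances are planted boxes, as in sparse tensor PCA, where Choo and d'Orsi [13] obtain the same tradeoff curve together with low-degree evidence for it. The geometric constructions use random sampling [14, 15] and folding [16].

Section 2 defines the model and Section 3 the basic recursion. Section 4 proves that this recursion is universal. Section 5 applies the result to piecewise linear classes.

## 2. PROBLEM DEFINITION

Fix inputs $x_1,\dots,x_T\in\mathbb R^d$ with $T\ge2$. The labels $y_t\in\{\pm1\}$ are revealed in order. A predictor is a law $P$ on $\{\pm1\}^T$, which announces $P(y_t\mid y_1,\dots,y_{t-1})$ at round $t$. We identify a classifier with its vector of values $f\in\{\pm1\}^T$.

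Fix $\eta\in(0,1/2)$. All constants may depend on $\eta$. Let $Q_f$ be the law obtained by flipping each entry of $f$ independently with probability $\eta$. The worst-case and expected regrets are

$$R(P,f)=\max_y\ln\frac{Q_f(y)}{P(y)},\qquad \bar R(P,f)=\mathbb E_{y\sim Q_f}\ln\frac{Q_f(y)}{P(y)}\le R(P,f).$$

The likelihood $\exp(-\sum_t(y_t-f_t)^2/2\tau)$ used in [1] is proportional to $Q_f$ when $\eta/(1-\eta)=e^{-2/\tau}$. So $R$ is the kind of log-ratio that is bounded there. If $P$ is a mixture of laws $Q_e$ and $\tau\ge4$, the Jensen argument of [1] shows that the posterior mean has squared-loss regret at most $2\tau R(P,f)$. Our upper bounds transfer to squared loss in this way. Our lower bounds are for $\bar R$.

A **weighting circuit** is a directed acyclic graph. Each gate $g$ has a nonempty *scope* $U_g\subseteq[T]$ and computes a law on $\{\pm1\}^{U_g}$. There are three kinds of gate:

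- An *input gate* has a scope of one round and an arbitrary law.
- A *sum gate* takes a convex combination of two children with equal scopes.
- A *product gate* takes the product of two children with disjoint scopes.

The output gate has scope $[T]$ and computes $P$. The circuit has *size* $S$ if it has at most $S$ gates. We always take $S\ge\max(T,1/\eta)$ to be an integer, so $S\ge 3$.

Marginals, and hence predictions, cost $O(S)$ operations. A sequential learner with $s$ states unrolls into a circuit of size $O(sT)$. For fixed $d$ and inputs on an integer grid of polynomial side, a nearest-mean learner has $T^{O(1)}$ states. In that case the mixture of [1] is a circuit of polynomial size.

The circuit may depend on all the inputs, which only strengthens the lower bounds. For a class $\mathcal F$ we study

$$R^*(\mathcal F,T,S)=\sup_{x_1,\dots,x_T}\ \inf_{P\text{ of size }S}\ \max_{f\in\mathcal F}R(P,f).$$

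## 3. CONTEXT GRAPH WEIGHTING

A **context graph** is a family of nonempty subsets of $[T]$, called *regions*, that contains $[T]$. Each region $U$ has a nonempty list $E_U\subseteq\{\pm1\}^U$ of *experts*. The graph has size $N\ge T$ if $\sum_U|E_U|\le N$.

A *pruning* is a partition obtained from $\{[T]\}$ by repeatedly splitting a region into two disjoint regions. Define

$$W_U=\tfrac12\operatorname*{avg}_{e\in E_U}Q_e+\tfrac12\operatorname*{avg}_{U=V\sqcup V'}W_VW_{V'},\qquad(1)$$

where the second average is over splits of $U$ into two regions. If there is no split, $W_U$ is the first average alone. The predictor is $W=W_{[T]}$. When the regions form a tree, (1) is CTW.

**Lemma 1.** *$W$ is a weighting circuit of size $6N^2$. Suppose that a pruning has $m$ regions, and that one expert per region can be chosen so that together they disagree with $f$ in $z$ rounds. Then*

$$R(W,f)\le(2m-1)\ln(2N)+z\ln\frac{1-\eta}{\eta}.$$

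*Proof:* The laws $Q_e$ need at most $2TN$ gates. Each region has at most $N$ splits, so the rest needs at most $2N^2+2N$ gates.

Let $e$ be the concatenation of the chosen experts. It is reached in (1) by $m-1$ choices of a split and $m$ choices of an expert, each of weight at least $1/(2N)$. Hence $W\ge(2N)^{-(2m-1)}Q_e$. Finally, $Q_f/Q_e\le((1-\eta)/\eta)^z$. ∎

## 4. UNIVERSALITY OF CONTEXT WEIGHTING

We now prove a converse to Lemma 1 that holds for every circuit. Put

$$\rho=2\sqrt{\eta(1-\eta)}<1,\qquad z_0=\frac{9\ln S}{\ln(1/\rho)}.$$

**Theorem 1.** *For every weighting circuit $P$ of size $S$ there is a context graph of size $S^{11}$ with the following property. Every $f\in\{\pm1\}^T$ has a pruning with*

$$m\le1+\frac{2\bar R(P,f)}{\ln S}\qquad(2)$$

*regions, each of which has an expert that disagrees with $f$ in at most $z_0$ rounds. Consequently, the predictor (1) on this graph has size $S^{24}$ and satisfies*

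$$R(W,f)\le C\,\big(\bar R(P,f)+\ln S\big)\quad\text{for all }f,$$

*where $C$ depends only on $\eta$.*

*Proof:* We use the affinity $A(P,Q)=\sum_y\sqrt{P(y)Q(y)}$. It is at most 1 for laws, multiplicative over products, and subadditive in $P$. By Jensen's inequality,

$$\bar R(P,f)\ge-2\ln A(P,Q_f).\qquad(3)$$

Also $A(Q_e,Q_{e'})=\rho^{\operatorname{dist}(e,e')}$, where dist is Hamming distance. Let $\theta=S^{-4}$.

*Step 1: pairs of gates.* To sample from a gate, descend from it. At a sum gate, choose one child according to the weights. At a product gate, enter both children. At each input gate reached, draw a label.

No gate is visited twice, because the two children of a product gate have disjoint scopes. The visited gates therefore form a tree, called a *parse tree*. We consider only parse trees of positive probability.

A *pair* $(g,h)$ consists of a gate $g$ and either a proper descendant $h$ in some parse tree of $g$, or the symbol $h=\bot$, with $U_\bot=\emptyset$. Let $P_{g,h}$ be the law of the labels on $U_g\setminus U_h$ when we sample from $g$, conditioned on visiting $h$. For $h=\bot$ there is no conditioning. There are at most $S^2$ pairs.

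*Step 2: the context graph.* The regions are the nonempty sets $U=U_g\setminus U_h$. For each pair, consider the vectors $e\in\{\pm1\}^U$ with $A(P_{g,h},Q_e)\ge\theta$. Choose a maximal subset $e_1,\dots,e_J$ of them with pairwise distances greater than $z_0$.

Distinct chosen vectors give laws of affinity at most $S^{-9}\le\theta^2/2$. Since $\sqrt{P_{g,h}}$ is a unit vector, the Cauchy–Schwarz inequality gives

$$J^2\theta^2\le\Big\|\sum_i\sqrt{Q_{e_i}}\Big\|_2^2\le J+\frac{J^2\theta^2}{2}.$$

Thus $J\le2S^8$. Add these vectors to $E_U$, or add an arbitrary vector if $J=0$. The graph has size $2S^{10}\le S^{11}$ and does not depend on $f$.

Now fix $f$. Call a pair *good* if $A(P_{g,h},Q_{f|U})\ge\theta$, where $U=U_g\setminus U_h$, and *bad* otherwise. Pairs with $U=\emptyset$ are good. If $g$ is an input gate, then $(g,\bot)$ is good, since its affinity is at least $\sqrt\eta\ge\theta$. By maximality, the region of a good pair has an expert within distance $z_0$ of $f$.

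*Step 3: marking a parse tree.* Process the gates of a parse tree of the output from the bottom up. Let $H(v)$ be the set of highest marked proper descendants of $v$. When $|H(v)|\le1$, let $h(v)$ be its element, or $\bot$ if it is empty. Mark $v$ in either of two cases:

- $|H(v)|=2$. We call $v$ a *fork*.
- $|H(v)|\le1$ and the pair $(v,h(v))$ is bad.

An unmarked gate has $|H(v)|\le1$. By induction, each child contributes at most one element to its parent's set, so $|H(v)|\le2$ always.

Let $M$ be the set of marks, and let $b$ be the number of marks that are not forks. The marks form a tree whose leaves are not forks, so $|M|\le2b$.

The marking defines a pruning, built from the output downward:

- At a marked product gate, split its scope into the scopes of its children and continue at both.
- At a marked sum gate, continue at the chosen child.
- At an unmarked gate $u$, split $U_u$ into $U_u\setminus U_{h(u)}$, which is final, and $U_{h(u)}$. Continue at $h(u)$ unless it is $\bot$.

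Empty sets are omitted, and input gates are never marked. Every final region comes from an unmarked gate, so it belongs to a good pair. That gate is the output or a child of a mark. Hence there are at most $2|M|+1\le4b+1$ final regions.

*Step 4: some parse tree has few marks.* Let $\mathcal M$ be the family of sets $M$ that arise in Step 3. Two gates of a parse tree are comparable exactly when their scopes meet, and acyclicity then decides which is above. So $M$ alone determines the sets $H(v)$ for $v\in M$, and hence determines $b$.

Fix $M\in\mathcal M$. Let $P^M$ be the law of the labels conditioned on the parse tree *containing* all gates of $M$, whatever its own marking may be. Such a tree consists of one fragment above the marks and, for each $v\in M$, one fragment that starts at $v$ and stops at the gates of $H(v)$. Any combination of such fragments is a parse tree, and their weights multiply.

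The fragments are therefore conditionally independent. If $v$ is not a fork, its fragment produces labels with law $P_{v,h(v)}$, and this pair is bad. Since $Q_f$ is a product law,

$$A(P^M,Q_f)\le\theta^{\,b}.$$

Every parse tree contains its own marks, so $P\le\sum_{M\in\mathcal M}P^M$ pointwise. Let $b_0$ be the least value of $b$ on $\mathcal M$. For each $b\ge1$, at most $S^{2b}$ sets $M$ have that value. If $b_0\ge1$, then

$$A(P,Q_f)\le\sum_{b\ge b_0}S^{2b}\theta^{\,b}\le2S^{-2b_0}\le S^{-b_0}.$$

By (3), $\bar R(P,f)\ge2b_0\ln S$, and this also holds when $b_0=0$. The pruning of Step 3 for a parse tree attaining $b_0$ satisfies (2). The last claim of the theorem follows from Lemma 1. ∎

Lemma 1 and Theorem 1 characterize the power of weighting for every class and every input sequence. Up to constant factors, an additive $O(\ln S)$ and a polynomial change of size, the best regret is the best value of $m\ln N+z$ that one context graph achieves over the whole class. In the same sense, worst-case and expected regret agree. The theorem asserts that the graph exists. We do not claim that it can be found efficiently from $P$.

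**Remark (negative weights).** Theorem 1 also holds for any law $P$ with the following property: for some binary tree with leaf set $[T]$ and some $S\ge2T$, the matrix $P(y_U,y_{U^c})$ has rank at most $S$ at every node $U$. This includes laws computed by weighted automata with signed weights.

To see this, use the tree as the only parse tree. For $U=U_g\setminus U_h$, the matrix has rank at most $S^2$, because $U^c$ is the disjoint union of $U_h$ and $U_g^c$. Among the conditional laws $P(\cdot\mid y_{U^c})$, choose a basis of maximal volume (a barycentric spanner [17]), and let $P_{g,h}$ be its average. By Cramer's rule, every such conditional law is at most $S^2P_{g,h}$ pointwise. By the chain rule, the marginal of $P$ on the $b$ bad regions is at most $S^{2b}\prod_vP_{v,h(v)}$. Affinity does not decrease under marginalization, so $A(P,Q_f)\le S^b\theta^b\le S^{-b}$. This replaces Step 4, and Steps 2 and 3 are unchanged.

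## 5. EVALUATION ON PIECEWISE LINEAR CLASSES

Let $\mathcal T_k$ be the class of binary trees with at most $k$ leaves, an arbitrary halfspace test at each internal node and a label at each leaf. A linear classifier inside a cell is simply one more split. Let $\mathcal N_{k,D}$ be the class of signs of ReLU networks with $D$ hidden layers of width at most $k$.

We first prove one lemma for the lower bounds and one for the upper bounds. Say that $\mathcal F$ *realizes $\kappa$-boxes of order $r$* if, for every $n\ge\kappa$, the set $[n]^r$ can be placed in $\mathbb R^d$ with the following property. Each box $B=B_1\times\dots\times B_r$ with $|B_j|=\kappa$ is exactly the set of placed points on which some $f\in\mathcal F$ is positive.

**Lemma 2.** *For each $r$ there is a constant $C$ with the following property. Let $\mathcal F$ realize $\kappa$-boxes of order $r$, let $1\le L\le\kappa/C$ be an integer, and let $T\ge\kappa^C$. Then there are inputs on which every circuit of size $T^L$ satisfies*

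$$\max_{f\in\mathcal F}\bar R(P,f)\ge C^{-1}L(\kappa/L)^r\ln T.$$

*Proof:* Let $n=\lfloor T^{1/(r+1)}\rfloor$, and list each point of $[n]^r$ at least $n$ times. Put $S=T^L$. For large $C$ we have $n\ge256$, $\kappa^r\le n^{1/8}$ and $z_0\le n^{1/4}$. Take the context graph of Theorem 1, of size $N=S^{11}$.

For each expert, let $Y\subseteq[n]^r$ be the set of points at which it says $+1$ in at least one round. Call $Y$ *small* if $|Y|\le2n^{1/4}$. Put $a=\lceil2\ln(2rN)/\ln n\rceil=O(L)$.

Choose the sets $B_j$ independently and uniformly. If $|Y\cap B|>a^r$, then for some $j$ the $j$-th projection of $Y$ has at least $a$ elements in $B_j$. For small $Y$ this has probability at most

$$r\,(|Y|\kappa/n)^a\le r\,n^{-a/2}\le1/(2N).$$

So some box $B$ meets every small $Y$ in at most $a^r$ points. Let $f$ realize this box, and take its pruning from Theorem 1.

Each point of $Y\setminus B$ causes a disagreement with $f$. Every expert used therefore has $|Y|\le\kappa^r+z_0$, so its set is small. There are now two cases.

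- If $mz_0<n$, the experts cannot miss all copies of a point of $B$. Their sets $Y$ cover $B$, so $m\ge(\kappa/a)^r$.
- If $mz_0\ge n$, then $m\ge n^{3/4}\ge(\kappa/a)^r$.

For large $C$ we have $(\kappa/a)^r\ge2$. Then (2) gives $\bar R(P,f)\ge\frac14(\kappa/a)^rL\ln T$. ∎

Call a simplex *clean* if no input lies on its boundary.

**Lemma 3.** *Fix $d$, and put $r=\lceil d/2\rceil$ and $c_d=(d+1)^2+2$. Let the inputs in a clean simplex $\sigma$ be labeled by a tree in $\mathcal T_k$, and let $2\le q\le k$. Then there are $O((q\ln q)^r)$ clean simplices that partition these inputs and contain no others. In each of them, the labels are given by a tree with at most $c_dk/q$ leaves.*

*Proof:* Perturb the hyperplanes of the tree without rerouting any input. We can arrange that none contains an input, and that no $d+1$ hyperplanes of the tree and of the facets of $\sigma$ share a point.

*A coarse tree.* Put $w=k/q$. Call a node *heavy* if its subtree has more than $w$ leaves, and *light* otherwise. We may assume that the root is heavy, since otherwise $\sigma$ itself suffices. A heavy node is a *terminal*, a *chain node* or a *branch node* if it has 0, 1 or 2 heavy children, respectively. There are at most $q$ terminals and at most $q$ branch nodes.

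The *weight* $s_v$ of a chain node $v$ is the number of leaves in the subtree of its light child. These weights sum to at most $k$. Sample each chain node independently with probability $\min(1,\beta s_v/w)$, where $\beta=C\ln q$ for a large constant $C$.

The coarse tree keeps the tests at branch nodes and sampled nodes. At an unsampled chain node it passes directly to the heavy child. Its leaves, which we call *ends*, are the terminals and the light children of sampled nodes. The subtree of each end has at most $2w$ original leaves.

*Conflicts.* Let $\lambda$ be an end, and let $p$ be the intersection point of $d$ kept hyperplanes or facet hyperplanes. A chain node $v$ *conflicts* with $(\lambda,p)$ if $\lambda$ lies in the subtree of its heavy child and $p$ lies strictly on its light side.

A conflicting node is distinct from the at most $d+1$ nodes whose sampling creates $(\lambda,p)$. If the conflicts have total weight above $w$, the probability that none is sampled is at most $e^{-\beta}$. The expected number of created pairs $(\lambda,p)$ is $O((\beta q)^{d+1})$. So, for large $C$, with probability at least $3/4$ every created pair with no sampled conflict has conflict weight at most $w$. With probability at least $1/2$, at most $2\beta q$ nodes are sampled. Fix a sample with both properties.

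*Triangulation.* The coarse tree divides $\sigma$ into simple polytopes by $s=O(q\ln q)$ successive cuts. Each cut is a $(d-1)$-dimensional polytope with at most $s+d+1$ facets. By the upper bound theorem [18], it has $O(s^{\lfloor(d-1)/2\rfloor})$ vertices. Each of these adds two to the total vertex count of the cells, so the final count is $O(s^r)$.

Each vertex of a simple polytope lies in $d!$ complete flags of faces. Barycentric subdivision therefore gives $O(s^r)$ simplices in all.

*Leaves per simplex.* Consider a simplex in the cell of an end $\lambda$. A vertex $p$ of this cell has no sampled conflict, so its conflict weight is at most $w$. By Carathéodory's theorem, the simplex lies in the convex hull of at most $(d+1)^2$ such vertices.

In the original tree, an interior point of the simplex either reaches $\lambda$ or leaves the path to $\lambda$ at an unsampled chain node. The open light side of that node meets the simplex, so the node conflicts with one of these vertices. Thus at most $(d+1)^2w+2w=c_dw$ leaves are reachable. Deleting the others and contracting nodes with one child gives the required tree.

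Finally, translate all the simplices and small trees by one tiny generic vector. This makes the simplices clean. It changes no input label, and no input enters or leaves their union. ∎

**Theorem 2.** *Fix $d,D\ge1$ and $\varepsilon>0$. There is a constant $C$ such that the following hold for all integers with $C\le L\le k/C$ and $T\ge k^C$.*

*(a) With $r=\lceil d/2\rceil$,*

$$C^{-1}L(k/L)^{r}\ln T\ \le\ R^*(\mathcal T_k,T,T^L)\ \le\ C\,L(k/L)^{r+\varepsilon}\ln T.$$

*(b) For ReLU networks,*

$$C^{-1}L(k/L)^{dD}\ln T\ \le\ R^*(\mathcal N_{k,D},T,T^L)\ \le\ C\,k^{dD+\varepsilon}\ln T.$$

*The lower bounds hold already for expected regret. The upper bounds are attained by recursion (1).*

*Proof:* For the lower bounds, by Lemma 2, it suffices to realize boxes with $\kappa=\Omega(k)$.

*Boxes from trees.* Place $(i_1,\dots,i_r)$ at

$$(i_1,i_1^2,\dots,i_{r-1},i_{r-1}^2,i_r)\in\mathbb R^{2r-1}\subseteq\mathbb R^d.$$

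For $j<r$, the complement of $B_j$ consists of at most $\kappa+1$ intervals. Membership of $i_j$ in an interval $[a,a']$ is the halfspace test $(i_j-a+\frac12)(i_j-a'-\frac12)<0$. Apply these tests in turn, and send every point that satisfies one to a leaf labeled $-1$. Then decide whether $i_r\in B_r$ with $2\kappa$ thresholds. The tree has at most $(r+1)(\kappa+1)$ leaves.

*Boxes from networks.* Each of the $d$ coordinates encodes $D$ indices $i_1,\dots,i_D$. Put $u_{D+1}=1$ and $u_l=i_l+u_{l+1}/(8n)$, and let the coordinate equal $u_1$. Note that $u_l-i_l\in(0,1/4]$. Layer $l$ applies

$$\phi_l(u)=8n\sum_{i\in B_l}\Big[(u-i)_+-2(u-i-\tfrac14)_++(u-i-\tfrac12)_+\Big].$$

This maps $u_l$ to $u_{l+1}$ if $i_l\in B_l$, and to 0 otherwise. It also maps 0 to 0. After $D$ layers the value is 1 if all $D$ indices lie in their sets, and 0 otherwise. Add the $d$ values and subtract $d-\frac12$. This realizes $\kappa$-boxes of order $dD$ with width $3d\kappa$.

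*The context graph for the upper bounds.* Let $G$ be a constant, chosen below. The regions are the nonempty sets of rounds whose inputs lie in a union of at most $G$ simplices. The experts are the labelings by trees with at most $\ell$ leaves.

Halfspaces cut at most $(T+1)^{d+1}$ subsets from the inputs, so the size is $N=T^{O(G+\ell)}$. For $L\ge C$ we can take $\ell=\Theta(L)$, with $\ell\le L$, so that $6N^2\le T^L$. A division of one simplex into at most $G$ simplices is a sequence of binary splits in this graph.

*Upper bound for trees.* Take a constant $q\ge2c_d$ so large that Lemma 3 gives at most $G=\lfloor(q/c_d)^{r+\varepsilon}\rfloor$ simplices. For large $C$ we have $\ell\ge q$. Start from a clean simplex containing all the inputs, and apply Lemma 3 recursively until at most $\ell$ leaves remain in each simplex.

Each level divides the number of leaves by at least $q/c_d$. We obtain a pruning with $O((k/\ell)^{r+\varepsilon})$ regions and no disagreements. Lemma 1 gives the bound.

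*Upper bound for networks.* Shift the output bias slightly, keeping all labels, so that the output is nonzero at every input. We use the cutting theorem [15]: given $k$ hyperplanes and $q\ge2$, a simplex can be divided into $O(q^d)$ simplices whose interiors each meet at most $k/q$ of the hyperplanes.

Apply it recursively, with a large constant $q$ and $G=O(q^d)$, to the hyperplanes of the first layer. This gives $O(k^{d+\varepsilon/D})$ simplices, on each of which that layer is affine. On each of them the units of the second layer switch along hyperplanes, so we can repeat the construction.

After $D$ layers there are $O(k^{dD+\varepsilon})$ simplices, and on each the classifier is a tree with at most two leaves. A tiny generic translation makes all the simplices clean. Lemma 1 with $\ell=2$ gives the bound. ∎

The upper bounds do not need the order of the inputs in advance. It suffices to know a finite set $X$ that contains them, such as a grid. The graph is then built on $X$, and $T$ is replaced by $\max(T,|X|)$ in the bounds.

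We next let the dimension grow. Part (b) below concerns the fixed splitting order of [1].

**Theorem 3.** *There are constants $c,C>0$, depending only on $\eta$, with the following property. In each case below there are inputs on which every circuit of size $S$ satisfies $\max_{f\in\mathcal F}\bar R(P,f)\ge cT-\ln S$.*

*(a) $\mathcal F$ is the class of linear classifiers, and $d\ge C\ln S\ln T$.*

*(b) $\mathcal F$ is the class of axis-parallel trees of depth $K$ with a free splitting order, $d\ge C$, $K\le d^{1/5}$ and $S\le d^{K/250}$.*

*Proof:* Let $n=\lceil50\log_2S\rceil$. We first show that it suffices to find a random $f\in\mathcal F$ such that

$$\text{on any }n\text{ rounds, each pattern of }f\text{ has probability at most }2^{-0.8n}.\qquad(4)$$

Divide each region of the graph in Theorem 1 into blocks of $n$ rounds and a remainder. A Hamming ball of radius $n/10$ contains at most $2^{0.47n}$ patterns. So a given expert is within distance $n/10$ of $f$ on a given block with probability at most $2^{-0.33n}\le S^{-16}$.

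There are at most $S^{12}$ combinations of an expert and a block. Hence some $f$ is at distance more than $n/10$ in all of them. Every region in its pruning then has at most $n+10z_0=O(\ln S)$ rounds. Thus $m=\Omega(T/\ln S)$, and (2) gives the claim.

(a) For $d\ge C'n\ln T$ there are $T$ vectors, any $n$ of which have a Gram matrix with eigenvalues in $[0.9,1.1]$. This is the restricted isometry property [19]. Let $f(x)=\operatorname{sign}\langle\xi,x\rangle$ with $\xi$ standard Gaussian. The joint density of any $n$ of the inner products is at most $(1.1/0.9)^{n/2}$ times the density of $\mathcal N(0,1.1I)$. Each orthant therefore has probability at most $(1.1/0.9)^{n/2}2^{-n}\le2^{-0.8n}$.

(b) The hypotheses give $n\le\frac K4\log_2d$ and $n\ln T=O(d^{2/5}\ln^2d)$. Draw the inputs uniformly from $\{\pm1\}^d$. For a nonempty set $I$ of at most $n$ rounds, put

$$\mu_I=\frac1d\sum_{j=1}^d\prod_{t\in I}x_{t,j}.$$

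By Hoeffding's inequality, some $|\mu_I|$ exceeds $d^{-1/4}$ with probability at most $2T^ne^{-\sqrt d/2}<1$. Fix inputs for which this does not happen.

Let $f$ be the product of $K$ coordinates chosen independently and uniformly. It is computed by a tree of depth at most $K$, and

$$\Big|\mathbb E\prod_{t\in I}f(x_t)\Big|=|\mu_I|^K\le d^{-K/4}\le2^{-n}.$$

By Fourier inversion, every pattern on $n$ rounds has probability at most $2^{1-n}$. This gives (4). ∎

The size in (b) is correct up to the constant in the exponent. Take all subcubes of codimension at most $K$ as regions, with constant experts. By Lemma 1, this gives size $(Td^K)^{O(1)}$ and regret $O(2^K\ln(Td^K))$.

Table 1 compares the lower bounds with the uniform mixture over all labelings by the class. For networks, the number of labelings is bounded in [20].

**Table 1.** Regret of weighting circuits, under the hypotheses of Theorems 2 and 3.

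| Class | Unlimited size | Size limit | Lower bound at that size |
|---|---|---|---|
| Oblique trees, fixed $d$ | $O(k\ln T)$ | $T^L$ | $\Omega(L(k/L)^{\lceil d/2\rceil}\ln T)$, exponent sharp |
| ReLU networks, fixed $d,D$ | $O(k^2\ln T)$ | $T^L$, $L$ fixed | $\Omega(k^{dD}\ln T)$, exponent sharp |
| One linear classifier | $O(d\ln T)$ | $e^{d/(C\ln T)}$ | $cT-\ln S$ |
| Depth $K$, free splitting order | $O(2^K\ln d)$ | $d^{K/250}$ | $cT-\ln S$ |

## 6. CONCLUSIONS

For binary classification in logarithmic loss at a fixed noise level, context weighting on a graph matches every weighting circuit. The price is a constant factor and an additive logarithmic term in regret, and a polynomial increase in size. The regret attainable by weighting is therefore a count of pieces.

In fixed dimension, this count gives the exponent $\lceil d/2\rceil$ for oblique trees, along the tradeoff between size and regret. It gives the exponent $dD$ for ReLU networks at polynomial size. In particular, polynomial-size weighting can learn arbitrary cuts at nearly the unrestricted regret on the line and in the plane, but not in dimension three or more.

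The lower bounds do not cover predictors that have no small circuit, such as gradient methods with many real parameters. We also leave open whether the $\varepsilon$ in Theorem 2 can be removed.
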